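# Polarity and duality for convex conic dynamics in optimal investment and consumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein & Rogers (2007) obtain the dual of an investment problem with frictions by a Lagrangian calculation, and justify it under a polarity condition which must be established separately for each model. We prove polarity for a general class of models. The vector of holdings stays in a fixed cone, transfers come from a fixed pointed cone, and the dynamics are given by a predictable closed convex cone and an arbitrary semimartingale.

Theorem 1 gives a superhedging theorem and a vector-valued optional decomposition. It assumes that at each interior point the adjoint dynamics admit an integrable control whose jumps stay in the interior. Theorem 2 shows that the same assumption on the original dynamics removes the duality gap and yields a dual optimiser, for every concave increasing utility whose value exceeds $-\infty$ at interior endowments. The multiplier may have a singular drift. Theorem 3 shows that this does not affect the value in Brownian models where both assumptions hold and the two fixed cones agree. We apply the results to the Cuoco–Liu model with convex constraints and to the Cvitanic–Karatzas model with any number of assets.

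## 1 Introduction.

The dual of an optimal investment and consumption problem is usually easy to guess. Following Bismut (1973), Rogers (2003) and Klein & Rogers (2007) attach a semimartingale multiplier to the wealth equation, integrate by parts, and maximise at each instant. The outcome is an inequality for the drift of the multiplier and a convex functional to be minimised. The calculation is the same for portfolio constraints, non-linear returns and transaction costs.

Proving that the guess is right has needed a new argument each time. The theorem of Klein & Rogers rests on a polarity hypothesis, (XY). It says in effect that a consumption stream can be financed exactly when it meets the budget constraint of every multiplier. They identify this as the hard step, and check it separately for two examples. They also need the dual set to be closed. For transaction costs they leave this open and pass to the closure. They remark, too, that adding convex portfolio constraints seems out of reach at their level of generality.

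Statements of the type (XY) are superhedging theorems. For scalar wealth they follow from the optional decompositions of El Karoui & Quenez (1995), Kramkov (1996), Föllmer & Kramkov (1997) and Föllmer & Kabanov (1998). For vector holdings they come from compactness of finite-variation strategies: see Kabanov & Last (2002), Campi & Schachermayer (2006) and Guasoni & Rásonyi (2015). We know of no theorem that allows vector holdings together with general convex constraints linking position, drift and volatility.

We prove such a theorem here. The dynamics are a convex cone of pairs (position, integrand), driven by any semimartingale in any filtration. There are two main conditions, neither of which mentions attainable claims or value functions. Condition (P) asks that each fixed interior position admit one integrable control whose jumps stay in the interior. Condition (D) asks the same of the adjoint dynamics.

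- Under (D), a consumption stream can be financed if and only if it meets all the budget constraints. Moreover, a process in the state cone which every multiplier turns into a supermartingale is a process of holdings (Theorem 1).
- Under (P), if the value exceeds $-\infty$ at interior endowments, there is no duality gap and the dual infimum is attained (Theorem 2). No Inada, growth or no-arbitrage assumption is made.
- The multipliers may have a singular drift, which the usual calculation omits. In Brownian models with a single cone, satisfying both conditions, the omission does not change the value (Theorem 3). Without (D) it can.

Theorems 1 and 2 share one proof. The adjoint dynamics are of the same kind as the original ones, and a hedge is a Lagrange multiplier for them.

Several ingredients have a history. The symmetry between impulses in one problem and state constraints in its dual is due to Rockafellar (1976) in the deterministic case; Pennanen & Perkkiö (2018) treat singular stochastic control. Singular multipliers for a borrowing constraint appear in He & Pagès (1993). Our model is a continuous-time von Neumann–Gale system, whose dual paths in discrete time are constructed in Bahsoun, Evstigneev & Taksar (2008) and the work cited there. That literature uses regular parts of finitely additive multipliers, as do Karatzas & Žitković (2003) and Campi & Owen (2011). Loewenstein (2000) and Benedetti et al. (2013) obtain prices from the marginal value of extra endowment. Föllmer & Kabanov (1998) find the hedging integrand as a pointwise Lagrange multiplier.

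Our cones for holdings and transfers are constant, and the noise is a semimartingale. We therefore do not recover the results of Campi & Schachermayer or Guasoni & Rásonyi in full.

## 2 Two examples and their candidate duals

In this section the filtration is generated by an $n$-dimensional Brownian motion $W$. Coefficients are predictable, drifts are pathwise integrable, and volatilities are pathwise square-integrable.

### 2.1 Example 1: Cuoco & Liu (2000), with constraints

THE PROBLEM. Wealth is non-negative, may be thrown away, and otherwise obeys
$$dX=X\big[r\,dt+\pi\cdot\{\sigma\,dW+(\rho-r\mathbf 1)dt\}+g(t,\pi)dt\big]-c\,dt. \tag{1}$$
Here $\sigma$ is invertible, and $g$ is a predictable concave upper semicontinuous integrand with $g(t,0)=0$. We allow $g=-\infty$, so convex constraints on $\pi$ are included.

THE CANDIDATE DUAL. Put $\tilde g(t,\nu)=\sup_\pi\{g(t,\pi)-\pi\cdot\nu\}\ge0$ and $\vartheta_\nu=\sigma^{-1}(r\mathbf 1-\rho-\nu)$. Let $\mathcal N$ consist of the predictable $\nu$ with $\int_0^T(\tilde g(t,\nu_t)+|\vartheta_\nu|^2)dt<\infty$. The expected multipliers are the multiples of
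$$dY^\nu=Y^\nu\big[\vartheta_\nu\cdot dW-(r+\tilde g(t,\nu))dt\big],\qquad Y_0^\nu=1. \tag{2}$$

### 2.2 Example 2: Cvitanic & Karatzas (1996), with $d$ assets

THE PROBLEM. Prices satisfy $d\Pi^i=\Pi^i(\rho^idt+\sigma^i\cdot dW)$. Proportional costs define a pointed solvency cone $K$ with non-empty interior. The vector $X$ of values held stays in $K$ and obeys
$$dX^i=X^i(\rho^idt+\sigma^i\cdot dW)-c^idt-dL^i, \tag{3}$$
where $c$ and the increments of $L$ lie in $K$.

THE CANDIDATE DUAL. The expected multipliers take values in the dual cone $K^*$ and make each $Y^i\Pi^i$ a local martingale.

### 2.3 The common form

Both examples read
$$dX=b\,dt+s\,dW-c\,dt-dL,\qquad X\in C,\qquad (X,b,s)\in G_t,$$
for convex cones $C$ and $G_t$. Let
$$dY=\beta\,dt+Z\,dW-dA, \tag{4}$$
where $A$ has finite variation and $dA$ is singular with respect to $dt$. The finite-variation part of $d(X\cdot Y)+Y\cdot c\,dt$ is
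$$(X\cdot\beta+Y\cdot b+\operatorname{tr}Z^\top s)\,dt-X_-\cdot dA-Y\cdot dL .$$
So the dual feasibility conditions are
$$Y\in K^*,\qquad dA\in C^*,\qquad x\cdot\beta+Y\cdot b+\operatorname{tr}Z^\top s\le0\quad\forall(x,b,s)\in G_t, \tag{5}$$
the last holding $dt\times P$-a.e. Klein & Rogers take $A=0$.

## 3 The general setting.

We work on $[0,T]$ under the usual conditions, with $\mathcal F_0$ trivial. Let $\mu=(\mathrm{Leb}+\delta_T)\times P$ on the optional $\sigma$-field. Fix closed convex cones $C\subseteq K\subseteq\mathbb R^d$ such that $C$ and $K^*$ have non-empty interior, and write $x\preceq x'$ for $x'-x\in K$. A process is *$K$-increasing* if it is adapted, càdlàg, null at $0$, and has increments in $K$. Such a process has finite variation.

A *pair* $\alpha=(\xi,S)$ consists of a locally bounded predictable process $\xi$ on $(0,T]$ and a semimartingale $S$ null at $0$, both $\mathbb R^d$-valued. One should think of $dS$ as the gain produced by the position $\xi$. For locally bounded predictable scalar $a$, put $a\circ\alpha=(a\xi,\int a\,dS)$. For a second pair $\gamma=(\eta,N)$, put
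$$\Lambda(\alpha,\gamma)=\int\xi\cdot dN+\int\eta\cdot dS+\sum_i[S^i,N^i].$$
Then $\Lambda$ is symmetric, $\Lambda(a\circ\alpha,\gamma)=\int a\,d\Lambda(\alpha,\gamma)$, and
$$\Delta\Lambda(\alpha,\gamma)=(\xi+\Delta S)\cdot(\eta+\Delta N)-\xi\cdot\eta. \tag{6}$$

A *system* over $C$ is a non-empty set $\mathcal G$ of pairs, closed under addition and under $a\circ{}$ for $a\ge0$, in which $\xi$ and $\xi+\Delta S$ are $C$-valued. Its *adjoint* is
$$\mathcal G^*=\{\gamma=(\eta,N):\ \eta,\ \eta+\Delta N\in K^*,\ \ \Lambda(\alpha,\gamma)\text{ is a local supermartingale for all }\alpha\in\mathcal G\}.$$
The triple $(\mathcal G^*,K^*,C^*)$ satisfies the same assumptions as $(\mathcal G,C,K)$. Anything proved for systems therefore applies to it, and $\mathcal G^{**}$ is defined. Our two conditions are:

**(P)** *for each $z\in\operatorname{int}C$ there is $(z,S^z)\in\mathcal G$ with $z+\Delta S^z\in\operatorname{int}C$;*

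**(D)** *for each $y\in\operatorname{int}K^*$ there is $(y,N^y)\in\mathcal G^*$ with $y+\Delta N^y\in\operatorname{int}K^*$.*

A *plan from* $x\in K$ is a $C$-valued process
$$X=X_0+S-\int c\,dt-L-L',\qquad X_0\preceq x,\qquad (X_--\Delta L,S)\in\mathcal G. \tag{7}$$
Here $c$ is optional and $K$-valued, with $c_T\preceq X_T$. The processes $L,L'$ are $K$-increasing, and $L$ is predictable. They record transfers made just before and just after a jump of $S$. The plan is *simple* if $L=0$.

Let $\mathcal X(x)$ be the set of all such $c$, up to $\mu$-null sets, and let $\mathcal X=\bigcup_x\mathcal X(x)$. Plans can be added and scaled. Also $\mathcal X(x)$ is *solid*: it contains $f$ whenever $0\preceq f\preceq c\in\mathcal X(x)$.

We identify a semimartingale $Y$ with the pair $(Y_-,Y-Y_0)$. A *multiplier* is a $K^*$-valued semimartingale belonging to $\mathcal G^*$. For $y\in K^*$, let $\mathcal Y(y)$ be the set of multipliers with $y-Y_0\in C^*$. For any plan and any semimartingale $Y$, integration by parts gives
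$$X\cdot Y+\int Y\cdot c\,dt+\int Y_-\cdot dL+\int Y\cdot dL'=X_0\cdot Y_0+\Lambda\big((X_--\Delta L,S),Y\big). \tag{8}$$
If $Y$ is a multiplier, this is a non-negative local supermartingale. Hence $X\cdot Y$ is a supermartingale, and
$$\int f\cdot Y\,d\mu\le x\cdot y\qquad(f\in\mathcal X(x),\ Y\in\mathcal Y(y)). \tag{9}$$

REMARK 1. *Simple plans of the adjoint system are multipliers.* Indeed, let $Y=Y_0+N-B$ be $K^*$-valued, where $(Y_-,N)\in\mathcal G^*$ and $B$ is $C^*$-increasing. For $\alpha=(\xi,S)\in\mathcal G$,
$$\Lambda(\alpha,Y)=\Lambda(\alpha,(Y_-,N))-\int(\xi+\Delta S)\cdot dB .$$
The last integral is increasing. It is locally integrable, because by (6) the jumps of the left side are locally bounded below.

The systems of main interest come from an $\mathbb R^m$-valued semimartingale $R$ and sets $G_t(\omega)$. Call a predictable set $E$ *$R$-null* if $\int 1_E\,dR=0$. We assume:

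**(G1)** *$G$ is a predictable family of closed convex cones in $C\times\mathbb R^{d\times m}$;*

**(G2)** *$\xi+H\Delta R\in C$ for every predictable selection $(\xi,H)$ of $G$;*

**(G3)** *if $H$ is bounded and predictable with $\int H\,dR=0$, then $(0,H)\in G$ off an $R$-null set.*

Then $\mathcal G$ consists of the pairs $(\xi,\int H\,dR)$ with $\xi$ $C$-valued, $H$ $R$-integrable, and $(\xi,H)\in G$ off an $R$-null set. Condition (G2) says that $G$ forbids jumps out of $C$. Condition (G3) ensures that $G$ stays closed when equivalent integrands are identified; compare Czichowsky & Schweizer (2011).

In the *Brownian case*, $R=(t,W)$ and $W$ generates the filtration. Then (G2) and (G3) are automatic, and every semimartingale has the form (4). The drift of $\Lambda(\alpha,Y)$ is
$$(\xi\cdot\beta+Y\cdot b+\operatorname{tr}Z^\top s)dt-\xi\cdot dA.$$
Test this with bounded selections of $G$, and with pairs $(z1_E,0)$, where $z\in C$ and $E$ is a $dt\times P$-null set carrying $dA$. This shows that the multipliers are exactly the processes satisfying (5). Likewise, (P) and (D) just ask for integrable coefficients at each fixed interior point.

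**Theorem 1** *Assume (G1)–(G3) and (D).*

*(a) For $x\in K$, a $K$-valued optional process $f$ belongs to $\mathcal X(x)$ if and only if $\int f\cdot Y\,d\mu\le x\cdot y$ for all $y\in K^*$ and $Y\in\mathcal Y(y)$.*

*(b) For $f\in\mathcal X$ and $y\in\operatorname{int}K^*$,*
$$\sup_{Y\in\mathcal Y(y)}\int f\cdot Y\,d\mu=\min\{x\cdot y:f\in\mathcal X(x)\}. \tag{XY}$$

*(c) An adapted càdlàg $C$-valued process $X$ has a decomposition (7) if and only if $X\cdot Y$ is a supermartingale for every multiplier $Y$.*

For the utility $U(s,x)$, where $s=(t,\omega)$ and $x\in K$, we assume only:

**(U)** *$U$ is optional$\,\otimes\,$Borel measurable with values in $[-\infty,\infty)$, and $U(s,\cdot)$ is concave, $\preceq$-increasing, and finite on $\operatorname{int}K$.*

Let $I(f)=\int U(s,f)\,d\mu$, read as $-\infty$ if the negative part is not integrable. Put $V(s,y)=\sup_{x\in K}\{U(s,x)-x\cdot y\}$ and
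$$u(x)=\sup_{f\in\mathcal X(x)}I(f),\qquad v(y)=\inf_{Y\in\mathcal Y(y)}\int V(s,Y)\,d\mu .$$
The finiteness assumption is:

**(F)** *$u>-\infty$ on $\operatorname{int}K$.*

By (F) and (9), the integrals defining $v$ exist in $(-\infty,\infty]$, and $u(x)\le v(y)+x\cdot y$.

**Theorem 2** *Let $\mathcal G$ be any system satisfying (P), and let $y\in K^*$.*

*(a) A $K^*$-valued optional process $q$ satisfies $\int f\cdot q\,d\mu\le x\cdot y$ for all $x\in K$ and $f\in\mathcal X(x)$ if and only if $Y-q\in K^*$ $\mu$-a.e. for some $Y\in\mathcal Y(y)$.*

*(b) Under (U) and (F), the infimum defining $v(y)$ is attained, and*
$$v(y)=\sup_{x\in K}[u(x)-x\cdot y].$$
*If $x\in\operatorname{int}K$ and $u(x)<\infty$, then $u(x)=\min_{y\in K^*}[v(y)+x\cdot y]$.*

**Theorem 3** *In the Brownian case, assume $C=K$, (P), (D), (U) and (F). If $x\in\operatorname{int}K$ and $u(x)<\infty$, then*
$$u(x)=\inf_Y\ E\Big[\int_0^TV(t,Y_t)\,dt+V(T,Y_T)+x\cdot Y_0\Big],$$
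*where $Y$ runs over the $\operatorname{int}K^*$-valued solutions of (4) and (5) with $A=0$.*

The theorems follow from five propositions, proved in the Appendix. For the first two, fix an optional $K^*$-valued $q$ and an optional $C^*$-valued $h$ with $\int_0^T|h|\,dt<\infty$. For a simple plan, put
$$J_t=\int_0^t(q\cdot c+h\cdot X)\,ds .$$

**Proposition 1** *Assume (P). Suppose $y\in\mathbb R^d$ and $E[J_T+h_T\cdot X_T]\le x\cdot y$ for every $x\in C$ and every simple plan from $x$. Then there is an adapted càdlàg $K^*$-valued $Y$, with $y-Y_0\in C^*$ and $Y_T-h_T\in C^*$, such that $X\cdot Y+J$ is a supermartingale for every simple plan.*

**Proposition 2** *Assume (P). Let $Y$ be adapted, càdlàg and $K^*$-valued, and suppose $X\cdot Y+J$ is a supermartingale for every simple plan. Then $Y$ is a semimartingale, $(Y_-,Y-Y_0+\int h\,dt)\in\mathcal G^*$, and $Y-q\in K^*$ $dt\times P$-a.e.*

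**Proposition 3** *Assume (G1)–(G3) and (D). If $(\xi,S)\in\mathcal G^{**}$, there are $K$-increasing $L,L'$, with $L$ predictable, such that $(\xi-\Delta L,\,S+L+L')\in\mathcal G$.*

**Proposition 4** *Assume (P), (U) and (F). Let $y\in K^*$ and suppose $u^*=\sup_{x\in K}[u(x)-x\cdot y]<\infty$. Then some $q$ satisfies the inequalities of Theorem 2(a) and $\int V(s,q)\,d\mu\le u^*$.*

**Proposition 5** *In the Brownian case, assume $C=K$ and (D). Given a multiplier $Y$ and $y_0\in\operatorname{int}K^*$, there is a multiplier $\tilde Y$ without singular part such that $\tilde Y_0=Y_0+2y_0$ and $\tilde Y-Y\in\operatorname{int}K^*$ at all times.*

**Proof of Theorem 1.** Necessity in (a) and (c) follows from (8).

Suppose $f$ satisfies the inequalities in (a). Lemma 1 of the Appendix, applied to $\mathcal G^*$, gives a multiplier each of whose paths lies in a compact subset of $\operatorname{int}K^*$. Hence $\int_0^T|f|\,dt<\infty$.

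By Remark 1, Propositions 1 and 2 apply to $(\mathcal G^*,K^*,C^*)$, with $q=0$, $h=f$, and $x$ in the role of $y$. They give a $C$-valued semimartingale $X$ with
$$X_0\preceq x,\qquad f_T\preceq X_T,\qquad \Big(X_-,\,X-X_0+\int f\,dt\Big)\in\mathcal G^{**}.$$
By Proposition 3, $X$ is a plan with consumption $f$. Sufficiency in (c) follows in the same way from Propositions 2 and 3, with $q=h=0$.

For (b), let $\varphi(y)$ be the left side of (XY). It is finite, non-negative, concave and positively homogeneous on $K^*$. A supergradient $x$ at the interior point $y$ satisfies $\varphi(y)=x\cdot y$ and $\varphi(y')\le x\cdot y'$ on $K^*$. So $x\in K$, and $f\in\mathcal X(x)$ by (a). The reverse inequality is (9). □

**Proof of Theorem 2.** In (a), sufficiency is (9). For necessity, apply Propositions 1 and 2 with $h=0$ on $[0,T)$ and $h_T=q_T$. We obtain $Y\in\mathcal Y(y)$ with $Y-q\in K^*$ $dt\times P$-a.e. and $Y_T-q_T\in C^*$. By Remark 1, $Y$ remains a multiplier when $Y_T$ is replaced by $q_T$.

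In (b) we know $v(y)\ge u^*$, so we may assume $u^*<\infty$. Take $q$ from Proposition 4 and $Y$ from (a). Then $V(s,Y)\le V(s,q)$, so $Y$ attains $v(y)=u^*$. For the last assertion, take for $y$ a supergradient of the concave increasing function $u$ at $x$. □

**Proof of Theorem 3.** Apply Proposition 5 to the optimal multiplier of Theorem 2, and let $y_0\to0$. □

**Corollary 1** *Assume (G1)–(G3), (D), (U) and (F). If $U(s,\cdot)$ is upper semicontinuous and $v<\infty$ on $\operatorname{int}K^*$, then there is an optimal plan from every $x\in\operatorname{int}K$.*

The proof is in the Appendix.

REMARK 2. *Condition (D) cannot be dropped from Theorem 1 or Theorem 3.* In the Brownian case take $T=2$, $C=K=\mathbb R^2_+$, and
$$G_t=\{(x,b,0):x\in C,\ b^1+p_tb^2\le0\},$$
where $p_t=1$ for $t<1$ and $p_t=1+t$ for $t\ge1$. Condition (P) holds. Along any plan $X^1/p+X^2$ decreases, and it does so strictly while $t>1$ and $X^1>0$.

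From $x=(0,1)$, the terminal claim $(3,0)$ is a limit of attainable claims, so it meets all the budget constraints. It is not attainable, since $X^1$ would have to vanish on $(1,2)$ and cannot jump upwards.

Next, (5) makes $Y$ a supermartingale with $Y^2=pY^1$ a.e. If $A=0$, continuity forces $Y_1=0$, and hence $Y_T=0$. With terminal utility $\sqrt{x^1}$ and no running utility, $u$ is finite but the infimum in Theorem 3 is $+\infty$.

## 4 The examples completed.

### 4.1 Example 1

Assume $\mathcal N\ne\emptyset$. Take $C=K=\mathbb R_+$, and let $G_t$ be the closure of the set of $(x,b,s)$ such that, for some $\pi$,
$$x>0,\qquad s=x\pi^\top\sigma,\qquad b\le x\big(r+\pi\cdot(\rho-r\mathbf 1)+g(t,\pi)\big).$$
The choice $\pi=0$ gives (P), and any $\nu_0\in\mathcal N$ gives (D). Taking the closure only adds points with $x=0$. These are harmless, since $XY^{\nu_0}$ is a supermartingale and so wealth is absorbed at zero.

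**Corollary 2** *A non-negative optional $f$ can be financed from $x$ if and only if $\int fY^\nu d\mu\le x$ for all $\nu\in\mathcal N$. If (U) and (F) hold, $U(s,\cdot)$ is strictly increasing, $x>0$ and $u(x)<\infty$, then*
$$u(x)=\min_{y>0,\ \nu\in\mathcal N}\Big[\int V(s,yY^\nu)\,d\mu+xy\Big].$$

**Proof.** Let $Y$ be a multiplier with $\inf_tY_t>0$, and define $\nu$ by $\vartheta_\nu=Z^\top/Y_-$. Then (5) reads $\beta\le-Y(r+\tilde g(t,\nu))$. Hence $\nu\in\mathcal N$ and $Y\le Y_0Y^\nu$. Applying this to $Y+\varepsilon Y^{\nu_0}$, for an arbitrary multiplier $Y$, gives the first claim from Theorem 1.

For the second, let $(y,Y)$ be optimal in Theorem 2. Then
$$\varepsilon^{-1}\int\big[V(s,Y)-V(s,Y+\varepsilon Y^{\nu_0})\big]d\mu\le x .$$
The difference quotient is non-negative. It tends to $\infty$ on $\{Y=0\}$, because $U$ is strictly increasing. So $Y_T>0$ by Fatou's lemma. As $Y\exp(\int r\,dt)$ is a non-negative supermartingale, $\inf_tY_t>0$. Thus $Y\le yY^\nu$ for some $\nu\in\mathcal N$. □

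REMARK: CONVEX CONSTRAINTS. Suppose that $r,\rho,\sigma,\sigma^{-1}$ are bounded, and that a uniformly Lipschitz $g$ is set to $-\infty$ off a closed convex set containing $0$. This is the case Klein & Rogers leave aside. A predictable supergradient at $0$ of the original $g$ belongs to $\mathcal N$, so Corollary 2 applies.

### 4.2 Example 2

Take $C=K$ and
$$G_t=\{(x,\operatorname{diag}(x)\rho_t,\operatorname{diag}(x)\sigma_t):x\in K\}.$$
Condition (P) is immediate, and $Z=0$, $\beta^i=-\rho^iy^i$ gives (D). So Theorems 1–3 apply without any no-arbitrage assumption.

Let $\mathcal Z(y)$ be the set of $K^*$-valued processes $Y$ with $Y_0=y$ for which every $Y^i\Pi^i$ is a local martingale. By (5), $\mathcal Z(y)\subseteq\mathcal Y(y)$.

**Corollary 3** *Suppose some positive Itô process $\Gamma$, with $\Gamma_0=1$, makes every $\Gamma\Pi^i$ a local martingale. Then the set of $K^*$-valued optional $q$ such that $Y-q\in K^*$ $\mu$-a.e. for some $Y\in\mathcal Z(y)$ is closed under convergence in $\mu$-measure. Under (U) and (F), the infimum defining $v(y)$ is attained in $\mathcal Z(y)$.*

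**Proof.** For $Y\in\mathcal Y(y)$, (5) says that the vector with components $k^i=-(\beta^i+\rho^iY^i+\sigma^i\cdot Z^i)$ lies in $K^*$. Put
$$\tilde Y=Y+\Gamma\Big(y-Y_0+\int\Gamma^{-1}(k\,dt+dA)\Big).$$
Then $\tilde Y-Y\in K^*$, and Itô's formula gives $\tilde Y\in\mathcal Z(y)$. So the set in question is the one described in Theorem 2(a), which is closed by Fatou's lemma. Attainment follows from Theorem 2(b). □

The closure taken by Klein & Rogers is therefore unnecessary, once the dual processes may have unbounded volatility and may reach zero.

An optimal $Y\in\mathcal Z(y)$ supplies shadow prices. By (8), an optimal plan trades only where $Y\cdot dL=0$. An agent allowed any trade with $Y\cdot dL\ge0$, subject only to $Y\cdot X\ge0$, would do no better. Czichowsky, Schachermayer & Yang (2017) proved the corresponding result for one continuous risky asset and terminal wealth.

REMARK: MIXED FRICTIONS. Let each of $d$ accounts follow its own equation (1), with its own constraints and with $\mathcal N\neq\emptyset$. Let transfers between accounts carry proportional costs, so that $C=\mathbb R^d_+\subseteq K$. Then $G$ is a product of cones, (P) and (D) hold coordinatewise, and Theorems 1 and 2 apply.

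## 5 Appendix: Proofs of the propositions.

We first construct some plans under (P). A *frame* is a basis $z_1,\dots,z_d$ of $\mathbb R^d$ lying in $\operatorname{int}C$. We write $a_i(x)$ for the coordinates of $x$ in this basis. The open cones spanned by countably many frames cover $\operatorname{int}C$.

A *feedback at* $z$ consists of a closed ball $B(z,\delta)\subset\operatorname{int}C$, finitely many $\alpha_j=(\xi_j,S_j)\in\mathcal G$, and affine functions $\lambda_j(x)$ with bounded predictable coefficients. We require that for $x\in B(z,\delta)$,
$$\lambda_j(x)\ge0,\qquad\sum_j\lambda_j(x)\xi_j=x,\qquad\sum_j\lambda_j(x)(\xi_j+\Delta S_j)\in\operatorname{int}C .$$
If $z$ lies in the open cone of a frame, then $\alpha_i=(z_i,S^{z_i})$ and $\lambda_i=a_i$ give a feedback for all small $\delta$.

**Lemma 1** *Given a feedback at $z$, a vector $k\in K$ and a stopping time $\tau_0$, there is a simple plan $X=\theta\zeta$ on $[\tau_0,T]$ with $X_{\tau_0}=z$, consumption rate $\theta k$, and $dS=\theta_-\sum_j\lambda_j(\zeta_-)dS_j$. Here $\zeta$ stays in $B(z,\delta)$ and $\theta$ is positive and decreasing. Transfers and changes of $\theta$ occur only at finitely many stopping times $\tau_1<\tau_2<\cdots$, and each transfer lies in $\operatorname{int}K$.*

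**Proof.** Given $\tau_n$, solve the linear equation
$$d\zeta^n=\sum_j\lambda_j(\zeta^n_-)dS_j-k\,dt,\qquad \zeta^n_{\tau_n}=z .$$
Let $\tau_{n+1}$ be the first time that $|\zeta^n-z|\ge\delta$, or $\infty$ if there is none. Put $\zeta=\zeta^n$ on $[\tau_n,\tau_{n+1})$.

Set the integrands $\lambda_j(\zeta_-)$ to zero outside $\bigcup_n(\tau_n,\tau_{n+1}]$. They are bounded, so $\sum_j\int\lambda_j(\zeta_-)dS_j-kt$ is càdlàg on $[0,T]$. It moves by at least $\delta$ between successive finite $\tau_n$, so only finitely many of these are finite.

By the definition of a feedback, $\zeta^n_{\tau_{n+1}}\in\operatorname{int}C$. Put $\theta=\theta_n$ on $[\tau_n,\tau_{n+1})$, where $\theta_0=1$ and
$$\theta_{n+1}=\tfrac12\theta_n\max\{r\le1:rz\preceq\zeta^n_{\tau_{n+1}}\}>0 .$$
The transfer at $\tau_{n+1}$ is $\theta_n\zeta^n_{\tau_{n+1}}-\theta_{n+1}z\in\operatorname{int}K$. □

Two consequences will be used. First, taking $k=z$ and $c_T=X_T$ shows that $\mathcal X$ contains an $\operatorname{int}K$-valued process. Second, start such plans at time $0$ from the vectors of a frame, with $\delta$ small. They form the columns of a matrix $\Phi$ such that $\Phi$ and $\Phi_-$ are always invertible. Thus $\Phi^{-1}$ is a semimartingale.

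We also use the theorem of Yosida & Hewitt (1952). A positive linear functional on $L^\infty$ of a finite measure has a largest countably additive minorant, its *regular part*. Taking regular parts is additive and commutes with multiplication by bounded non-negative functions. The functional agrees with its regular part on each of a sequence of sets increasing a.e. to the whole space.

**Lemma 2** *On a finite measure space, let $\mathcal P$ be a solid convex cone of $K$-valued measurable functions containing an $\operatorname{int}K$-valued $\psi$. Let $\ell$ be linear on $\mathcal P-\mathcal P$ and non-negative on $\mathcal P$. Then there is a $K^*$-valued $q$ such that, for each $f\in\mathcal P$, the regular part of $a\mapsto\ell(af)$ has density $q\cdot f$.*

**Proof.** Call this density $r(f)$, and extend $r$ linearly to $\mathcal P-\mathcal P$. Then $r(af)=a\,r(f)$ for bounded $a$. Let $\varepsilon>0$ be the distance from $\psi$ to the complement of $K$. For the unit vectors $e_i$ we have $\frac12(\psi\pm\varepsilon e_i)\in\mathcal P$, so we may put $q^i=r(\varepsilon e_i)/\varepsilon$. On each set $\{|f|\le n\varepsilon\}$ we then have $r(f)=q\cdot f$. Finally $\varepsilon k\in\mathcal P$ for $k\in K$, so $q\in K^*$. □

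**Proof of Proposition 1.** Let $\mathbb T$ be a countable dense subset of $[0,T]$ containing $0$ and $T$. Let $\mathcal P_t$ consist of the $\mathcal F_t$-measurable $e$ with $0\preceq e\preceq X_t$ for some simple plan. Let $\mathcal E$ be the algebraic direct sum of the spaces $\mathcal P_t-\mathcal P_t$, $t\in\mathbb T$.

For $e=\sum_te_t\delta_t\in\mathcal E$, a *plan with income* $e$ is defined like a simple plan, except that $X_0\preceq e_0$ and $\sum_{0<s\le t}e_s$ is added to the right side of (7). Its *reward* is $E[J_T+h_T\cdot X_T]\in[0,\infty]$. Define
$$p(e)=\inf\{x\cdot y-\text{reward}\},$$
the infimum being over $x\in C$ and plans with income $x\delta_0-e$.

If $e_t\preceq X_t$ for a simple plan $X$, then $X1_{[0,t)}$ is a plan with income $X_0\delta_0-e_t\delta_t$. Adding such plans shows that $p<\infty$. Moreover $p$ is subadditive and positively homogeneous, and $p(0)=0$ by hypothesis. So $p$ is finite, and the Hahn–Banach theorem gives a linear $\ell=(\ell_t)\le p$. Thus $\ell_0(x)\le x\cdot y$ on $C$, and $\ell(e)$ is at least the reward of any plan with income $e$.

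Discarding income shows that $\ell_t\ge0$ on $\mathcal P_t$. Let $Y'_t$ be the $K^*$-valued variable given by Lemma 2. Keeping income received at $T$ shows that $\ell_T(e)\ge E[h_T\cdot e]$ for $C$-valued $e\in\mathcal P_T$. Taking regular parts gives $Y_T'-h_T\in C^*$.

Now let $X$ be a simple plan, let $s<t$ lie in $\mathbb T$, and let $a\in L^\infty_+(\mathcal F_s)$. The plan $aX1_{[s,t)}$ has income $aX_s\delta_s-aX_t\delta_t$. Hence
$$\ell_s(aX_s)\ge\ell_t(aX_t)+E[a(J_t-J_s)]\ge E\big[a(Y'_t\cdot X_t+J_t-J_s)\big].$$
The right side is countably additive in $a$, so it is dominated by the regular part of the left side. Thus $Y'\cdot X+J$ is a non-negative supermartingale on $\mathbb T$.

Applying this to the columns of $\Phi$ shows that $Y_t=\lim_{s\downarrow t,\,s\in\mathbb T}Y'_s$ exists for $t<T$. With $Y_T=Y'_T$, it defines a càdlàg $K^*$-valued process. For every simple plan, $Y\cdot X+J$ is the right-continuous regularisation of a supermartingale, and so is one itself. Plans with $X_0=z\in\operatorname{int}C$ give $Y_0\cdot z\le\ell_0(z)\le y\cdot z$. □

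**Proof of Proposition 2.** Since $\Phi^\top Y$ is a semimartingale, so is $Y$.

*Step 1: removing the transfers.* Take a plan from Lemma 1 with $\tau_0=0$. We claim that
$$\Xi=\sum_j\int\lambda_j(\zeta_-)\,d\Lambda(\alpha_j,Y)+\int\big(h\cdot\zeta+(q-Y)\cdot k\big)dt \tag{10}$$
is a local supermartingale. The last integral is finite because $J_T<\infty$.

Fix $n$ and put $\tau=\tau_{n+1}\wedge T$. Let $\tilde X$ be the plan up to $\tau$, with the transfer at $\tau_{n+1}$ omitted. Then $\tilde X_\tau\in\operatorname{int}C$. Let $E_i$ be the event that $\tilde X_\tau$ lies in the cone of one of the first $i$ frames of our countable family.

On $E_i$, continue $\tilde X$ by a non-negative $\mathcal F_\tau$-measurable combination of the plans of Lemma 1 started at $\tau$ from the vectors of those frames. Off $E_i$, discard everything at $\tau$. This defines a simple plan. Optional stopping, and monotone convergence as $i\to\infty$, show that $\tilde X\cdot Y+J$ stopped at $\tau$ is a supermartingale.

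By (8), its differential on $(\tau_n,\tau_{n+1}]$ is $\theta_n\,d\Xi$. As $1/\theta_-$ is locally bounded and $\tau_n=\infty$ eventually, the claim follows.

*Step 2: the drifts of a frame.* Fix a frame, and put $\bar z=\sum_iz_i$ and $\Lambda_i=\Lambda((z_i,S^{z_i}),Y)$. Choose $r>0$ so that every $a_i\ge\frac12$ on $B(\bar z,2r)$. Apply (10) to the feedback of this frame at $\bar z$, with $\delta=r$. It shows that $\sum_i\int a_i(\zeta_-)d\Lambda_i$ is special. By (6), $\Delta\Lambda_i\ge-z_i\cdot Y_-$. So each $\sup_{s\le t}|\Delta\Lambda_i(s)|$ is locally integrable, and $\Lambda_i$ is special. Let $B_i$ be its predictable finite-variation part.

*Step 3: an arbitrary control.* Let $\alpha=(\xi,S)\in\mathcal G$ and $k\in K$. By stopping, we may assume $\xi$ bounded. Given $\varepsilon>0$, take a finite predictable partition such that on each cell $E$ we have $|\xi-w|\le\varepsilon r$ for some constant $w\in C$.

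Fix a cell and put $z=w+\varepsilon\bar z$. Choose a second frame $(z_i')$, with coordinates $a_i'$, and $\delta\le\varepsilon r$ such that $B(z,\delta)$ lies in its open cone. Give the pairs
$$\alpha,\qquad (z_i,S^{z_i}),\qquad (z_i',S^{z_i'})$$
the respective coefficients
$$1_E,\qquad 1_E\,a_i(x-\xi),\qquad 1_{E^c}\,a_i'(x).$$
This is a feedback at $z$, because on $E$ we have $x-\xi\in\varepsilon B(\bar z,2r)$ for $x\in B(z,\delta)$.

Integrate $1_E$ against the corresponding process (10), and sum over the cells. We find that
$$\Xi_0=\Lambda(\alpha,Y)+\int\big(h\cdot\xi+(q-Y)\cdot k\big)dt$$
differs from a local supermartingale by a special semimartingale. The drift of the latter has total variation at most a constant times
$$\varepsilon\Big(\sum_i\operatorname{Var}_T(B_i)+\int_0^T|h|\,dt\Big),$$
where the constant depends only on the first frame and $r$. So $\Xi_0$ is special, and letting $\varepsilon\to0$ shows that its drift is decreasing. The cases $k=0$ and $\alpha=0$ give the two assertions. □

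**Proof of Proposition 3.**

*Step 1: a change of measure.* There is an equivalent measure $Q$ under which $(R,S)$ is the sum of a square-integrable martingale and a predictable process of integrable variation (Dellacherie & Meyer (1982), VII.58). Write its density process as the stochastic exponential of $M$. For $\gamma=(\eta,N)$, put $\gamma'=(\eta,N')$ with $N'=N+\int\eta\,dM+[N,M]$. Then $\eta+\Delta N'=(1+\Delta M)(\eta+\Delta N)$, and for every pair $\alpha=(\xi_1,S_1)$,
$$\Lambda(\alpha,\gamma')=\Lambda(\alpha,\gamma)+[\Lambda(\alpha,\gamma),M]+\int\xi_1\cdot\eta\,dM .$$
So $\Lambda(\alpha,\gamma)$ is a $Q$-local supermartingale exactly when $\Lambda(\alpha,\gamma')$ is a $P$-local supermartingale. The hypothesis $(\xi,S)\in\mathcal G^{**}$ therefore also holds with adjoints taken under $Q$. Steps 2 and 3 are carried out under $Q$.

Let $\kappa$ be the sum, over the components of $(R,S)$, of the angle brackets of the martingale parts and the variations of the drifts. Let $\kappa^R$ be the same sum for $R$ alone. Below, "a.e." refers to $d\kappa\times Q$.

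Redefine $G$ as $C\times\mathbb R^{d\times m}$ on the $R$-null set $\{d\kappa^R/d\kappa=0\}$. This does not change $\mathcal G$. The inclusions in (G3) and in the definition of $\mathcal G$ now hold a.e.

*Step 2: pointwise separation.* Let $\mathcal T$ be the set of pairs $\gamma=(\eta,N)$ such that $\eta$ and $\eta+\Delta N$ lie in $K^*$, and $N$ is a locally square-integrable martingale plus a drift $\int\beta\,d\kappa$. By the Kunita–Watanabe inequality, each $\gamma\in\mathcal T$ has a predictable linear form $\ell_\gamma$ and a predictable process $m_\gamma$ such that:

- for locally bounded predictable $(x,H)$, the drift of $\Lambda((x,\int H\,dR),\gamma)$ is $\int\ell_\gamma(x,H)\,d\kappa$;
- the drift of $\Lambda((\xi,S),\gamma)$ is $\int m_\gamma\,d\kappa$.

Put $w_\gamma=(\ell_\gamma,m_\gamma)$. There is a sequence $(\gamma_n)$ in $\mathcal T$ such that every $w_\gamma$ lies a.e. in the closure of $\{w_{\gamma_n}:n\ge1\}$. To find it, realise the essential union of the sets $\{w_\gamma\in O\}$ by countably many $\gamma$, for each rational ball $O$.

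We claim that, a.e., the convex cone $\mathcal W$ generated by the $w_{\gamma_n}$ does not meet
$$\mathcal W'=\{(\ell,m):\ \ell\le0\text{ on }G,\ m>0\}.$$
Otherwise, measurable selection gives a finite sum $\gamma=\sum_na_n\circ\gamma_n$, with bounded $a_n\ge0$, such that $\ell_\gamma\le0$ on $G$, while $m_\gamma\ge0$ is not a.e. zero.

Let $\alpha\in\mathcal G$ have integrand $H$. Then $\int1_{\{|H|\le j\}}d\Lambda(\alpha,\gamma)$ is a local supermartingale for every $j$. By (6), $\Lambda(\alpha,\gamma)$ is locally bounded below. A $\sigma$-supermartingale which starts from a constant and is bounded below is a supermartingale (Kallsen (2004), Proposition 3.1). So $\gamma\in\mathcal G^*$. This forces $m_\gamma\le0$, a contradiction.

Disjoint non-empty convex sets in finite dimensions can be properly separated (Rockafellar (1970), Theorem 11.3). So there is a functional
$$(\ell,m)\mapsto\ell(x,H)-\lambda m$$
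which is non-negative on $\mathcal W$, non-positive on $\mathcal W'$, and not identically zero on their union. Non-positivity on $\mathcal W'$ gives $\lambda\ge0$ and, as $G$ is closed, $(x,H)\in G$. By measurable selection we take $(x,H,\lambda)$ bounded and predictable, and zero on the exceptional set. Put
$$(\chi,\Theta)=\Big(x,\int H\,dR\Big)-\lambda\circ(\xi,S). \tag{11}$$
Then $\Lambda((\chi,\Theta),\gamma)$ is a local submartingale for every $\gamma\in\mathcal T$.

*Step 3: the pair (11) is a transfer.* Let $y\in K^*$. We use three kinds of test pair.

(i) Let $Z$ be a positive martingale bounded above and away from zero, and take $\gamma=(y,y\int dZ/Z_-)$. Then $Z(y\cdot\Theta)$ is a local submartingale with integrable supremum. So $E_Q[Z_T\,y\cdot(\Theta_t-\Theta_s)]\ge0$ for $s<t$. Since $Z_T$ is arbitrary, $\Theta$ is $K$-increasing.

(ii) The pair $\gamma=(0,-\int\chi1_{\{\Delta\kappa=0\}}d\kappa)$ shows that $\chi=0$ a.e. on $\{\Delta\kappa=0\}$. Set $(x,H,\lambda)$ to zero on the exceptional set.

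(iii) Let $\tau$ be a predictable time at which $\kappa$ jumps, and let $E\in\mathcal F_\tau$. By (6), the pairs $(y1_{[\tau]},-y1_{[\tau,T]})$ and $(0,y1_E1_{[\tau,T]})$ show that $0\preceq-\chi_\tau\preceq\Delta\Theta_\tau$.

Consequently $D=-\sum\chi1_{\{\Delta\kappa>0\}}$ and $D'=\Theta-D$ are $K$-increasing, $D$ is predictable, and $\chi=-\Delta D$.

*Step 4: division by $\lambda$.* Return to $P$, and take one pair $\hat\gamma=(\hat y,\hat N)$ from (D). Then
$$\Sigma:=\Lambda((\chi,\Theta),\hat\gamma)=\hat y\cdot D+\int(\hat y+\Delta\hat N)\cdot dD' .$$
Each path of $\hat y+\Delta\hat N$ lies in a compact subset of $\operatorname{int}K^*$. So, pathwise, $d\Sigma$ dominates a positive multiple of $|dD|+|dD'|$.

On $\{\lambda=0\}$ the pair (11) belongs to $\mathcal G$. Hence the increasing process $\int1_{\{\lambda=0\}}d\Sigma$ is a local supermartingale, and vanishes. So $x=0$ on $\{\lambda=0\}$ and $\int1_{\{\lambda=0\}}H\,dR=0$. It follows that, a.e. on that set, $\ell_{\gamma_n}(x,H)=0$ for all $n$, and $\pm(x,H)\in G$ by (G3). The separating functional then vanishes on both $\mathcal W$ and $\mathcal W'$. By properness, $\lambda>0$ a.e.

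Let $\hat B$ be the predictable increasing part of the local supermartingale $\Lambda((\xi,S),\hat\gamma)$. By (11), the compensator of $\int1_{\{\lambda>1/j\}}\lambda^{-1}d\Sigma$ is at most $\hat B$, for every $j$. Monotone convergence gives $\int_0^T\lambda^{-1}d\Sigma<\infty$. We may therefore define
$$L=\int\lambda^{-1}dD,\qquad L'=\int\lambda^{-1}dD' .$$
For every $j$,
$$\int1_{\{\lambda>1/j\}}\lambda^{-1}H\,dR=\int1_{\{\lambda>1/j\}}\,d(S+L+L').$$
These processes converge in the semimartingale topology. So $H/\lambda$ is $R$-integrable, with integral $S+L+L'$. Finally $\xi-\Delta L$ equals $x/\lambda$ on $\{\lambda>0\}$, and equals $\xi\in C$ on the remaining $R$-null set. □

**Proof of Proposition 4.** Let $\mathcal X_0=\{f\in\mathcal X:I(f)>-\infty\}$, and fix $f_0\in\mathcal X_0$. Since $u^*<\infty$, $U(s,f)$ is integrable for $f\in\mathcal X_0$. On $\mathcal X-\mathcal X$ define
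$$p(e)=\inf\{x\cdot y+\lambda(u^*-I(f)):\ e=f'-\lambda f,\ f'\in\mathcal X(x),\ f\in\mathcal X_0,\ \lambda\ge0\}.$$
Adding $f_0$ to both terms of a difference shows that $p<\infty$. Concavity of $I$ makes $p$ sublinear, and $p(0)=0$ by the definition of $u^*$. So $p$ is finite, and there is a linear $\ell\le p$. It satisfies
$$\ell(f)\le x\cdot y\quad(f\in\mathcal X(x)),\qquad I(f)\le u^*+\ell(f)\quad(f\in\mathcal X_0).$$
Applying the second inequality to $f_0+nf$ and letting $n\to\infty$ shows that $\ell\ge0$ on $\mathcal X$. Lemma 2 gives $q$ with $\int f\cdot q\,d\mu\le\ell(f)$, which yields the inequalities of Theorem 2(a).

Let $f\in\mathcal X_0$. Choose sets $E_n$ increasing to the whole space, with $\ell(1_{E_n}f)=\int_{E_n}f\cdot q\,d\mu$. Fix $x_0\in\operatorname{int}K$, and use (F) to choose $f^\varepsilon\in\mathcal X(\varepsilon x_0)\cap\mathcal X_0$. Then
$$I(1_{E_n}f+1_{E_n^c}f^\varepsilon)\le u^*+\int f\cdot q\,d\mu+\varepsilon x_0\cdot y .$$
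Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$\int\big[U(s,f)-f\cdot q\big]d\mu\le u^* .$$

Let $\psi\in\mathcal X$ be $\operatorname{int}K$-valued, and let $(x_j)$ be dense in $\operatorname{int}K$. Let $f_n(s)$ maximise $U(s,x)-x\cdot q(s)$ among $f_0(s)$ and those $x_j$, $j\le n$, with $x_j\preceq n\psi(s)$ and $|U(s,x_j)|\le n$. Then $f_n\in\mathcal X_0$. Since $U(s,\cdot)$ is increasing, and continuous on $\operatorname{int}K$, we have $U(s,f_n)-f_n\cdot q\uparrow V(s,q)$. Monotone convergence finishes the proof. □

**Proof of Proposition 5.** Frames now lie in $\operatorname{int}K^*$. By (5), we may take the processes $N^y$ in (D) without singular part. Call a $K^*$-valued process *regular* on a stochastic interval if it satisfies (4) and (5) there with $A=0$.

*Step 1: a regular process can be started from any interior point.* Let $\sigma_1$ be a stopping time, and let $e_1\in\operatorname{int}K^*$ be $\mathcal F_{\sigma_1}$-measurable. Given $(\sigma_j,e_j)$, choose measurably a frame $(y_i)$ and a closed ball about $e_j$ inside its open cone. Solve $d\zeta=\sum_ia_i(\zeta)dN^{y_i}$ from $(\sigma_j,e_j)$. Let $\sigma'>\sigma_j$ be the exit time from the ball, or $\infty$ if there is none. Choose a constant $\varepsilon_j>0$ with $P(\sigma'<\sigma_j+\varepsilon_j)\le2^{-j}$.

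Follow the process $(1-(t-\sigma_j)/\varepsilon_j)^+\zeta_t$. It is regular up to $\sigma'$, since the factor only adds a drift in $-K^*$. If $\sigma'\ge\sigma_j+\varepsilon_j$, it is regular up to $T$ and we stop the construction. Otherwise restart at $\sigma_{j+1}=\sigma'$ from the current position, which is interior. By the Borel–Cantelli lemma there are finitely many restarts.

*Step 2: reducing $A$ to finitely many jumps.* Choose a frame $(y_i)$ whose open cone contains $B(y_0,2\delta)$. We build a reserve $F$ which collects $dA$ and releases it in lumps. Put $\tau_0=0$ and $\theta_0=1$.

Given $(\tau_n,\theta_n)$, let $A^n$ start from zero at $\tau_n$, accumulate the increments of $A$, and return to zero whenever its norm would reach or exceed $\delta\theta_n$. Since $A$ is càdlàg, this happens finitely often. Solve
$$d\zeta^n=\sum_ia_i(\zeta^n+A^n_-/\theta_n)\,dN^{y_i},\qquad\zeta^n_{\tau_n}=y_0,$$
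up to the first time $\tau_{n+1}$ at which $|\zeta^n-y_0|=\delta$. Put $F=\theta_n\zeta^n+A^n$ on $[\tau_n,\tau_{n+1})$. Choose $\theta_{n+1}>0$ with $\theta_n\zeta^n_{\tau_{n+1}}-\theta_{n+1}y_0\in K^*$.

As in Lemma 1, only finitely many $\tau_n$ are finite. So $F$ is $K^*$-valued, and $Y+F$ is regular apart from finitely many jumps, each in $-K^*$.

*Step 3: removing the jumps.* Let $n_t$ count the jumps of $Y+F$ up to $t$. Let $\hat Y$ be the plan of Lemma 1 for $\mathcal G^*$, started from $y_0$ with the feedback of the same frame. Then $Y+F+2^{-n}\hat Y$ is regular apart from finitely many jumps, each now in $-\operatorname{int}K^*$. At each jump time, add the process of Step 1 started from minus that jump. The sum $\tilde Y$ is continuous and regular, starts from $Y_0+2y_0$, and satisfies $\tilde Y-Y-2^{-n}\hat Y\in K^*$. □

**Proof of Corollary 1.** Given Theorem 1, the argument is that of Kramkov & Schachermayer (2003). Since $u(jx)\le v(y)+jx\cdot y$ for arbitrarily small interior $y$, we have $u(jx)<\infty$ and $\limsup_ju(jx)/j\le0$.

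Take a maximising sequence $(f_n)_{n\ge0}$ in $\mathcal X(x)$ with $I(f_0)>-\infty$. By (9), applied to an interior multiplier, it is bounded in $L^1$ of a measure equivalent to $\mu$. By Komlós's theorem we may pass to convex combinations converging a.e. to some $f$. Fatou's lemma and Theorem 1(a) give $f\in\mathcal X(x)$.

The functions $U(s,f_n)^+$ are bounded in $L^1(\mu)$ by $u(2x)+\|U(s,f_0)\|_1$. Suppose they are not uniformly integrable. Then along a subsequence there are disjoint sets $E_n$ with $\int_{E_n}U(s,f_n)\,d\mu\ge a>0$. The stream $f_0+\sum_{n=1}^j1_{E_n}f_n$ lies in $\mathcal X((j+1)x)$ and has utility at least $ja-\|U(s,f_0)\|_1$. This contradicts the growth bound above.

So they are uniformly integrable. Upper semicontinuity and Fatou's lemma now give $I(f)\ge u(x)$. □
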